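# Exact Growth Exponents for Fragmented Decentralized Gradient Descent in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fragmented decentralized gradient descent (DGD), the decision vector is cut into $m$ blocks, each averaged over its own graph. We ask how far one of the $n$ agents can be driven when the local functions are smooth and strongly convex with condition number $\kappa$, are minimized in the unit ball, and may be replaced at any time. The root-mean-square state stays bounded, but one agent can reach a distance polynomial in $n$, even on expanders. We determine the exact exponent for the equilibrium of DGD, for every penalty and spectral gap. We also determine it for the iterates of the step-then-average form used in practice, for every stable step size and every mixing rate $\sigma$. At the classical optimal step size, the second exponent is the positive part of
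$$\log\Big(\tfrac{\kappa-1}{\kappa+1}\sqrt m\Big)\Big/\log\big(m/\sigma^2\big).$$
Finally, on every network, the worst mean displacement caused by one replacement is of order $R^2/n$, where $R$ is the worst distance of an agent at equilibrium.

## I. Introduction

Consider $n$ agents that cooperate to solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),$$
where only agent $i$ knows $f_i$. In DGD [2], each agent keeps an estimate $x_i$, which it updates using its own gradient and its neighbors' estimates.

Hendrickx and Rabbat [1] analyzed DGD in open systems, where arrivals and departures change the $f_i$. For smooth, strongly convex functions minimized in the unit ball, they proved three facts. At equilibrium, every agent is within $1+\sqrt\kappa$ of the origin. One replacement moves the minimizer of the sum by $O(1/n)$. Under arbitrary replacements, the stacked vector of estimates stays in a ball of radius $O(\sqrt n)$. Their localization of the minimizer of the sum was later sharpened in [4].

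The third bound leaves room for a single agent to be at distance $\sqrt n$. Can this room be used? It cannot when whole vectors are averaged, because averaging preserves a ball that contains all estimates. That argument fails when different parts of the vector are averaged with different weights, as in the following situations.

1. Segmented gossip [5] and Mosaic Learning [6] send different fragments of a model to different peers.
2. A large model spans many packets, and a link may deliver only some of them.
3. An agent concerned with privacy may refuse to show its whole model to any one neighbor.

Existing analyses of fragmentation do not answer the question. The rate in [6] is independent of the number of fragments, but it concerns an average over agents. The per-agent guarantee in [5] takes as given a bound on each agent's deviation from the network aggregate.

We determine what becomes of each of the three facts under fragmentation. Theorem 1 gives the exact growth exponent of the equilibrium, Theorem 2 the order of the effect of one replacement, and Theorem 3 the exact growth exponent of the iterates. Both exponents can be arbitrarily close to $1/2$, so the $\sqrt n$ of [1] can essentially be carried by one agent.

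Several ideas come from other fields. Unequal diffusion coefficients are known to destroy invariant balls in reaction–diffusion systems [7]. Our upper bounds are in the spirit of $L^p$-dissipativity [8] and use the Stroock–Varopoulos inequality [9]. Our constructions use a discrete Hardy inequality, as in [10], and a polynomial positivity device familiar from catalytic majorization [11].

## II. Problem formulation and notation

The coordinates of $\mathbb R^d$ are partitioned into $m\ge2$ nonempty fragments. We write $x_{i,c}$ for fragment $c$ of $x_i$, and $\mathbf x$ for the stack of all the $x_i$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the $\ell_p$ norm on $\mathbb R^m$ by $|\cdot|_p$. Powers of vectors and inequalities between vectors are entrywise. Positive constants $C,c_0$ may change from line to line and never depend on $n$ or $d$.

For $p\ge1$, define the norm
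$$M_p(\mathbf x)=\Big(\frac1n\sum_{i,c}\|x_{i,c}\|^p\Big)^{1/p}.$$
Then $\|x_i\|\le\sqrt m\,n^{1/p}M_p(\mathbf x)$. For $p\geq2$ and $\epsilon>0$, the inequalities of Hölder and Young give
$$M_{p/2}(\mathbf x)\le\epsilon M_p(\mathbf x)+C_\epsilon M_2(\mathbf x).\tag{1}$$

### A. Objective functions

**Assumption 1.** Every local function belongs to the class $\mathcal F$ of $\alpha$-strongly convex, $\beta$-smooth functions whose minimizer has norm at most $1$, where $0<\alpha<\beta$.

Set
$$\kappa=\frac\beta\alpha,\qquad \mu=\frac{\alpha+\beta}2,\qquad q=\frac{\kappa-1}{\kappa+1}.$$

**Lemma 1.** Let $x,y\in\mathbb R^d$.

(i) If $f\in\mathcal F$, then $\nabla f(x)-\nabla f(y)=H(x-y)$ for some symmetric $H$ with spectrum in $[\alpha,\beta]$. Moreover, $\nabla f(x)=\mu(x-e)$ with $\|e\|\le q\|x\|+2$.

(ii) If $\|e\|\le q\|x\|+1-q$, then some quadratic $f\in\mathcal F$ satisfies $\nabla f(x)=\mu(x-e)$.

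*Proof.* Whenever $\|v\|\le\|w\|$, there is a symmetric $S$ with $\|S\|\le1$ and $Sw=v$, namely a multiple of a reflection or of the identity.

The standard inequality [13, Thm. 2.1.12] can be written
$$\|\nabla f(x)-\nabla f(y)-\mu(x-y)\|\le\mu q\|x-y\|.$$
This gives $H=\mu(I-qS)$. Taking for $y$ the minimizer of $f$ gives $e=qSx+(I-qS)y$, which proves (i).

For (ii), write $e=qSx+w$ with $\|w\|\le1-q$. Take the quadratic with Hessian $\mu(I-qS)$ and minimizer $(I-qS)^{-1}w$. ∎

In our constructions we use one coordinate of each fragment and keep the others at zero. States are then vectors of $\mathbb R^m$, indexed modulo $m$. For a unit vector $u\in\mathbb R^m_+$, Lemma 1(ii) permits the choice
$$e=E_u(x):=q\|x\|u+\varepsilon_0\mathbf 1,\qquad \varepsilon_0=(1-q)/\sqrt m.\tag{2}$$
The map $E_u$ is order preserving on $\mathbb R^m_+$. Once $u$ is fixed, an agent *of shift $r$* uses (2) with the vector $(u_{c+r})_c$. The shift is $0$ unless specified.

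### B. Communication graphs and mixing matrices

Fragment $c$ has an undirected graph with nonnegative weights and Laplacian $L_c$. Its eigenvalues are $0=\lambda_1(L_c)\le\dots\le\lambda_n(L_c)$. The operator $\mathbf L$ applies $L_c$ to fragment $c$, for every $c$.

A *mixing matrix of rate* $\sigma\in(0,1]$ is a symmetric, nonnegative matrix $W$ with $W\mathbf 1=\mathbf 1$ and $\|W-\mathbf 1\mathbf 1^\top/n\|\le\sigma$. The operator $\mathbf W$ applies such a matrix $W_c$ to fragment $c$.

### C. Fragmented DGD

As in [1], [3], DGD with penalty $\rho>0$ is gradient descent on
$$F_\rho(\mathbf x)=F(\mathbf x)+\tfrac\rho2\mathbf x^\top\mathbf L\mathbf x,\qquad F(\mathbf x)=\sum_if_i(x_i).$$
We denote the minimizer of $F_\rho$ by $\mathbf x^\rho$. In an open system the functions and graphs depend on the time $k$, and the iteration is
$$\mathbf x^{k+1}=\mathbf x^k-\eta\big(\nabla F^k(\mathbf x^k)+\rho\mathbf L^k\mathbf x^k\big).\tag{3}$$
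The systems in [5], [6] average after the local step, which corresponds to
$$\mathbf x^{k+1}=\mathbf W^k\big(\mathbf x^k-\eta\nabla F^k(\mathbf x^k)\big).\tag{4}$$
In both cases we assume $\|x_i^0\|\le1$ for all $i$.

## III. Location of the minimizers

An informal example shows the mechanism. Let $m=d=2$ and $f(x,y)=\frac12x^2-2xy+4y^2$. The gradient at $(3t,2t)$ is $(-t,10t)$, so descent pushes the larger coordinate further out. Fifteen agents at this point exert a total push of $15t$ on the first coordinate. This is the force needed to hold the first coordinate of one agent with function $f(y,x)$ at the point $(3t,4.5t)$. That agent in turn pushes its second coordinate outward. Each such stage divides the population by $15$ and multiplies the state by $3/2$.

The best possible gain is measured by
$$K_p(a)=\frac{\|a\|\,\|a^{p-1}\|}{|a|_p^p},\qquad K_p=\max_{a\in\mathbb R^m_+\setminus\{0\}}K_p(a),\qquad p\ge2.$$
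It competes with the loss caused by a spectral gap $\Lambda>0$. Define
$$\Phi(p)=\mu(qK_p-1)-\theta_p\Lambda,\qquad \theta_p=\frac{4(p-1)}{p^2}.$$

The function $K_p$ is continuous in $p$, with $K_2=1$ and $1<K_p\le\sqrt m$ for $p>2$. The vectors $(1,t,\dots,t)$ with $t<1$ show that $K_p\to\sqrt m$ as $p\to\infty$. It is also nondecreasing. Indeed, if $\|a\|=1$, then
$$2\log K_p(a)=\chi(2p-4)-2\chi(p-2),$$
where $\chi(s)=\log\sum_ca_c^{2+s}$ is convex.

Thus $\Phi$ is continuous and strictly increasing, with $\Phi(2)<0$. If $q\sqrt m>1$, it has a unique root, which we write as $1/\gamma$. Otherwise $\Phi<0$ everywhere, and we set $\gamma=0$.

Let $R(\rho\mathbf L)$ be the supremum of $\max_i\|x_i^\rho\|$ over $f_1,\dots,f_n\in\mathcal F$.

**Theorem 1.** The supremum of $R(\rho\mathbf L)$ over $n$-agent networks with $\rho\lambda_2(L_c)\ge\Lambda$ for all $c$ is $n^{\gamma+o(1)}$. More precisely:

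(i) If $\Phi(p)<0$, every such network has $R(\rho\mathbf L)\le Cn^{1/p}$.

(ii) If $\Phi(p)>0$ and $n$ is large, there are such a network, with $\rho\lambda_n(L_c)\le C$, and quadratic functions for which $\max_i\|x_i^\rho\|\ge c_0n^{1/p}$.

*Proof of (i).* Let $\psi(\mathbf x)$ have fragments $\|x_{i,c}\|^{p-2}x_{i,c}$. Applying Lemma 1(i) and the definition of $K_p$ to the fragment norms of each agent gives
$$\tfrac1n\psi(\mathbf x)^\top\nabla F(\mathbf x)\ge\mu(1-qK_p)M_p^p-CM_p^{p-1},$$
where $M_p=M_p(\mathbf x)$.

For vectors $v,w$ of norms $s,t$, we have
$$(v-w)^\top(s^{p-2}v-t^{p-2}w)\ge(s-t)(s^{p-1}-t^{p-1})\ge\theta_p(s^{p/2}-t^{p/2})^2.$$
The last step is the Cauchy–Schwarz inequality for $\int_t^sz^{p/2-1}dz$. Sum over the edges, and apply the spectral gap to each vector $(\|x_{i,c}\|^{p/2})_i$. This yields
$$\tfrac1n\psi(\mathbf x)^\top\rho\mathbf L\mathbf x\ge\theta_p\Lambda\big(M_p^p-M_{p/2}^p\big).$$
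Adding the two estimates and using (1) and $\Phi(p)<0$, we obtain
$$\tfrac1n\psi(\mathbf x)^\top\nabla F_\rho(\mathbf x)\ge c_0M_p^p-C\quad\text{whenever } M_2\le\tfrac2{1-q}.\tag{5}$$

At $\mathbf x=\mathbf x^\rho$, Lemma 1(i) gives $0=\frac1n\mathbf x^\top\nabla F_\rho(\mathbf x)\ge\mu((1-q)M_2^2-2M_2)$. Hence (5) applies, and $M_p(\mathbf x^\rho)\le C$. ∎

*Proof of (ii).* **Parameters.** Choose $\delta>\theta_p\Lambda$ and $\xi$ with $\mu+\delta<\mu\xi<\mu qK_p$. Note that
$$\zeta(\tau):=\frac{(1-\tau^{-1})(1-\tau^{1-p})}{(1-\tau^{-p/2})^2}\longrightarrow\theta_p\quad\text{as }\tau\downarrow1.$$
Take $N$ large and $\tau>1$ close to $1$. Approximating a maximizer of $K_p(\cdot)$, we find a vector with entries $a_c=\tau^{-j_c}$, for integers $j_c$ with $\min_cj_c=0$, such that
$$(1+1/N)\,\zeta(\tau)\Lambda\le\delta,\qquad qK_p(a)\ge(1+1/N)\,\xi.\tag{6}$$
Let $u=a^{p-1}/\|a^{p-1}\|$ and $g_c=q\|a\|u_c/a_c$. Then $g_c$ is a nondecreasing function of $a_c$, and its mean with weights $a_c^p$ is $qK_p(a)$.

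**Agents.** For each *rank* $0\le j<J$ and each of the $m$ shifts, take $\lceil N\tau^{pj}\rceil$ agents. Choose $J$ maximal subject to using at most $n/2$ agents, so that $\tau^J\ge c_0n^{1/p}$.

An agent of rank $j$ and shift $r$ has *depth* $\min(j+j_{c+r},J)$ in fragment $c$. The remaining agents have depth $J$ in all fragments. Let $\mathbf z$ take the value $t_l=\varepsilon_0\tau^{J-l}/\xi$ on entries of depth $l$.

The number $V_l$ of agents of depth $l$ is the same in every fragment. For $l<J$,
$$v_l\le V_l\le(1+1/N)v_l,\qquad v_l:=N\tau^{pl}\sum_{c:\,j_c\le l}a_c^p.$$
In particular, $v_l\tau^{-pl}$ is nondecreasing in $l$.

**Graphs.** We specify the weights of $\rho L_c$. Any two agents of depth $l$ are joined with weight $\Gamma/V_l$, where $\Gamma\ge\Lambda$ is a constant chosen below. For $l<J$, a total weight
$$\omega_l=\frac{\delta\sum_{j\le l}v_jt_j}{t_l-t_{l+1}}$$
is spread evenly over all pairs of depths $l$ and $l+1$.

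We have $\omega_l\le Cv_l$ and $V_J\ge n/2\ge v_{J-1}$. The weighted degrees are therefore bounded, and so is $\rho\lambda_n(L_c)$. Moreover, $\rho\mathbf L\mathbf z$ equals $\delta v_lt_l/V_l$ at depth $l<J$ and is negative at depth $J$. Hence
$$\rho\mathbf L\mathbf z\le\delta\mathbf z.\tag{7}$$

**Spectral gap.** A vector supported on one depth class and summing to zero is an eigenvector of $\rho L_c$, with eigenvalue at least $\Gamma$. It remains to consider vectors $y$ with a constant value $y_l$ on each class.

Put $\phi_l=\tau^{-pl/2}$. By Cauchy–Schwarz,
$$(y_j-y_J)^2\le\phi_j\sum_{l=j}^{J-1}\frac{(y_l-y_{l+1})^2}{\phi_l-\phi_{l+1}}.$$
Fix $l<J$. The sequence $w_s=v_{l-s}\tau^{ps}$, extended by zero for $s>l$, is nonincreasing, while $\tau^{(p/2-1)s}$ is increasing. Chebyshev's sum inequality with weights $\tau^{(1-p)s}$ gives
$$\frac{\sum_{j\le l}v_j\phi_j/\phi_l}{\sum_{j\le l}v_jt_j/t_l}=\frac{\sum_{s\ge0}w_s\tau^{-ps/2}}{\sum_{s\ge0}w_s\tau^{(1-p)s}}\le\frac{1-\tau^{1-p}}{1-\tau^{-p/2}}.$$
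Combining the last two displays,
$$\sum_{j<J}v_j(y_j-y_J)^2\le\frac{\zeta(\tau)}\delta\sum_{l<J}\omega_l(y_l-y_{l+1})^2.$$
By (6), the squared distance from $y$ to the constant vectors is at most $y^\top\rho L_cy/\Lambda$. Thus $\rho\lambda_2(L_c)\ge\Lambda$.

**Equilibrium.** Let $\mathbf E$ apply (2) at each agent, and set
$$\mathcal T(\mathbf x)=\mu(\mu I+\rho\mathbf L)^{-1}\mathbf E(\mathbf x).$$
The inverse has nonnegative entries, so $\mathcal T$ is order preserving on nonnegative vectors. It is also a Euclidean contraction with factor $q$.

Define $\mathbf e\le\mathbf E(\mathbf z)$ as follows. If an agent of shift $r$ has depth $l<J$ in fragment $c$, its entry is $g_{c+r}t_l$. Entries of depth $J$ equal $\varepsilon_0=\xi t_J$.

For $l<J$, the mean of $\mathbf e$ over a class of depth $l$ is at least
$$\frac{t_l}{1+1/N}\cdot\frac{\sum_{c:\,j_c\le l}a_c^pg_c}{\sum_{c:\,j_c\le l}a_c^p}\ge\xi t_l.$$
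This follows from (6), because the omitted indices have the smallest $g_c$. The deviations from the class mean are at most $t_l\max_cg_c$.

Apply (7) to the class means, and the eigenvalue bound $\Gamma$ to the deviations. For a large enough constant $\Gamma$,
$$\mathcal T(\mathbf z)\ge\Big(\frac{\mu\xi}{\mu+\delta}-\frac{\mu\max_cg_c}\Gamma\Big)\mathbf z\ge\mathbf z.$$
The iterates of $\mathcal T$ from $\mathbf z$ therefore increase to a fixed point $\mathbf x\ge\mathbf z$. Lemma 1(ii) provides quadratics with $\nabla F(\mathbf x)=\mu(\mathbf x-\mathbf E(\mathbf x))=-\rho\mathbf L\mathbf x$. Hence $\mathbf x=\mathbf x^\rho$, and one of its entries is at least $t_0\ge c_0n^{1/p}$. ∎

Two limits follow from the equation $\Phi(1/\gamma)=0$. If $\kappa\to\infty$ with $\Lambda/\alpha$ fixed, then $\gamma\to1/2$. If $q\sqrt m>1$ and $\Lambda\to\infty$, then
$$\gamma\sim\frac{\mu(q\sqrt m-1)}{4\Lambda}.$$
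A larger penalty thus lowers the exponent, but no fixed penalty brings it to zero.

## IV. Impact of function change

Let $\mathbf x^{\rm a}$ and $\mathbf x^{\rm b}$ minimize $F_\rho$ for two families of functions that differ at one agent. Let $\Delta(\rho\mathbf L)$ be the supremum of the mean displacement $\frac1n\sum_i\|x_i^{\rm a}-x_i^{\rm b}\|$ over such pairs. The next theorem, proved in the Appendix, holds on each network separately.

**Theorem 2.** With $R=R(\rho\mathbf L)$,
$$\frac{\kappa-1}{\kappa^4}\,\frac{R^2}n\le\Delta(\rho\mathbf L)\le4\kappa\,\frac{R^2}n.$$

When all fragments use the same graph, $R\le1+\sqrt\kappa$ by [1], and the influence of one agent is of order $1/n$. Over the networks of Theorem 1, the worst influence is instead $n^{2\gamma-1+o(1)}$. For ill-conditioned functions it therefore decays as an arbitrarily small power of $n$.

## V. Stability of DGD

We now let functions and graphs change at every iteration. With fixed data and a small step, (3) converges to $\mathbf x^\rho$, so its iterates inherit the lower bound of Theorem 1. For small steps, changes do not increase the exponent.

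**Proposition 1.** Suppose $\Phi(p)<0$ and $\Lambda\le\rho\lambda_2(L_c^k)\le\rho\lambda_n(L_c^k)\le\bar\Lambda$ for all $c,k$. There is $\eta_0>0$, independent of $n$, such that for $\eta\le\eta_0$ the iterates of (3) satisfy $\|x_i^k\|\le Cn^{1/p}$.

*Proof.* If $\eta(\mu+\bar\Lambda)\le1$, Lemma 1(i) gives
$$M_2(\mathbf x^{k+1})\le\big(1-\eta\mu(1-q)\big)M_2(\mathbf x^k)+2\eta\mu.$$
Hence $M_2(\mathbf x^k)\le2/(1-q)$, and (5) applies at every step. The weighted degrees of $\rho L_c^k$ are at most $\bar\Lambda$, so $M_p(\nabla F_\rho^k(\mathbf x))\le C(1+M_p(\mathbf x))$.

Write $X_k=M_p(\mathbf x^k)^p$. Taylor's formula and Hölder's inequality yield
$$X_{k+1}\le X_k-p\eta(c_0X_k-C)+C\eta^2(1+X_k).$$
For small $\eta$ this implies $X_k\le C$. ∎

For iteration (4) we can treat every step size $0<\eta<2/\beta$. Put $h=\eta\mu$ and $\bar h=|1-h|$. For $2\le p\le\infty$, define
$$\nu(p)=\max\Big\{\big|\bar ha+hq\|a\|u\big|_p:\ a,u\in\mathbb R^m,\ |a|_p=\|u\|=1\Big\}.$$
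This is the largest $\ell_p$ operator norm of $\bar hI+hq\,uv^\top$ over nonnegative unit vectors $u,v$. By the Riesz–Thorin theorem, $\log\nu(p)$ is convex in $1/p$. It is also continuous, with
$$\nu(2)=\bar h+hq<1,\qquad\nu(\infty)=\bar h+hq\sqrt m.$$

If $\nu(\infty)>1$, the equation
$$\sigma^{2/p}\nu(p)=1\tag{8}$$
therefore has a unique root, which we write as $1/\hat\gamma$. The left side is less than $1$ for smaller $p$ and greater than $1$ for larger $p$. If $\nu(\infty)\le1$, the left side is less than $1$ for all finite $p$, and we set $\hat\gamma=0$.

**Theorem 3.** Let $0<\eta<2/\beta$ and $0<\sigma\le1$. The supremum of $\|x_i^k\|$ over all agents, times and trajectories of (4), with functions in $\mathcal F$ and mixing matrices of rate $\sigma$, is $n^{\hat\gamma+o(1)}$. Every exponent in $(0,\hat\gamma)$ is reached from $\mathbf x^0=0$ in $O(\log n)$ iterations, with quadratic functions and mixing matrices of period two.

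For $\eta=2/(\alpha+\beta)$ we have $\bar h=0$ and $\nu(p)=qm^{1/2-1/p}$, so
$$\hat\gamma=\max\Big\{0,\ \frac{\log(q\sqrt m)}{\log(m/\sigma^2)}\Big\}.$$
For example, $\kappa=3$, $m=16$ and $\sigma=1/2$ give $\hat\gamma=1/6$. At this step size, $\hat\gamma\to1/2$ as $m\to\infty$, for every $\kappa>1$ and $\sigma>0$.

### A. Intermediate results

The lower bound repeats an extremal gradient step at many scales. We first show that this step also expands all higher norms.

**Lemma 2.** For $2<p<\infty$, there are $a,u\in\mathbb R^m_+$ with $a\neq0$ and $\|u\|=1$ such that $b=\bar ha+hq\|a\|u$ satisfies $|b|_s\ge\nu(p)|a|_s$ for all $s\in[p,\infty]$.

*Proof.* If $\bar h=0$, take $a=\mathbf 1$ and let $u$ be a coordinate vector.

Otherwise, take a maximizing pair in the definition of $\nu=\nu(p)$. Passing to absolute values, we may assume it is nonnegative. With $u$ fixed, $a$ maximizes $|b|_p^p-\nu^p|a|_p^p$ over $\mathbb R^m$. Differentiating gives
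$$\bar h\,b_c^{p-1}+\vartheta a_c=\nu^pa_c^{p-1},\qquad\vartheta=hq\,u^\top b^{p-1}/\|a\|\ge0.$$
Hence $b_c=0$ whenever $a_c=0$. On the support of $a$, the ratio $r_c=b_c/a_c$ satisfies $\bar h\,r_c^{p-1}=\nu^p-\vartheta a_c^{2-p}$, so it is a nondecreasing function of $a_c$. For finite $s\ge p$, the inequalities of Chebyshev and Jensen give
$$\frac{\sum_ca_c^sr_c^s}{\sum_ca_c^s}\ge\frac{\sum_ca_c^pr_c^s}{\sum_ca_c^p}\ge\Big(\frac{\sum_ca_c^pr_c^p}{\sum_ca_c^p}\Big)^{s/p}=\nu^s.$$
The case $s=\infty$ follows by taking a limit. ∎

Next we choose population sizes so that, at every scale, the step produces more entries than it consumes. We use Bernstein's theorem (see [12]): a real polynomial that is strictly positive on $[0,z_0]$ is, for some $D$, a nonnegative combination of the polynomials $z^j(1-z/z_0)^{D-j}$, $0\le j\le D$.

**Lemma 3.** Let $p<\infty$ satisfy $\sigma^{2/p}\nu(p)>1$. Then there exist:

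- numbers $\tau>1$ and $\sigma'<\sigma$, and a unit vector $u\ge0$;
- nonzero vectors $a,b\in[0,1]^m$ with $|b|_\infty=1$, whose nonzero entries are integer powers $a_c=\tau^{-j_c}$ and $b_c=\tau^{-j'_c}$;
- integers $N_j$ with $\tau^{pj}\le N_j\le C(j+1)^C\tau^{pj}$ for $j\ge0$, and $N_j=0$ for $j<0$;

such that
$$\bar ha+hq\|a\|u\ge\tau b,\tag{9}$$
$$\sum_{c:\,a_c>0}N_{l-j_c}\le\sigma'^2\sum_{c:\,b_c>0}N_{l-j'_c}\quad\text{for all }l\ge0.\tag{10}$$

*Proof.* Choose $\sigma_1<\sigma$ and $\tau>1$ with $\sigma_1^{2/p}\nu(p)>\tau^3$. Start from the vectors of Lemma 2. Round the nonzero entries of $a$ up, and those of $b/\tau$ down, to integer powers of $\tau$. Call the results $a,b$, and scale both so that $|b|_\infty=1$. Then (9) holds, and
$$\sigma_1^{2/s}|b|_s>|a|_s\quad\text{for all }s\in[p,\infty].$$
In particular, $|a|_\infty<1$. Consider the polynomial
$$P(z)=\sigma_1^2\sum_{c:\,b_c>0}z^{j'_c}-\sum_{c:\,a_c>0}z^{j_c}.$$
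It is positive at $0$ and at $z=\tau^{-s}$ for all $s\ge p$, hence on $[0,\tau^{-p}]$. Let $D$ be given by Bernstein's theorem, and put
$$Q(z)=(1-\tau^pz)^{-D-1}=\sum_{j\ge0}Q_jz^j,\qquad Q_j=\binom{j+D}D\tau^{pj}.$$
Then $PQ$ is a nonnegative combination of the series $z^j(1-\tau^pz)^{-j-1}$, so its coefficients are nonnegative. This is (10) with $Q_j$ and $\sigma_1$ in place of $N_j$ and $\sigma'$. To finish, take $N_j=\lceil NQ_j\rceil$ and $\sigma'^2=(1+1/N)\sigma_1^2$ with $N$ large. ∎

### B. Proof of Theorem 3

**Upper bound.** Let $p<\infty$ satisfy $\sigma^{2/p}\nu(p)<1$, and put $\mathbf y^k=\mathbf x^k-\eta\nabla F^k(\mathbf x^k)$. By Lemma 1(i), $y_i^k=(1-h)x_i^k+he_i$ with $\|e_i\|\le q\|x_i^k\|+2$. Taking norms fragment by fragment gives
$$M_s(\mathbf y^k)\le\nu(s)M_s(\mathbf x^k)+2h\quad\text{for }s\ge2.$$
Mixing does not increase $M_2$, and $\nu(2)<1$. Hence $M_2(\mathbf y^k)\le C$.

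Fix a fragment $c$ and let $w_i=\|y_{i,c}^k\|^{p/2}$. Jensen's inequality gives $\|x_{i,c}^{k+1}\|^{p/2}\le(W_c^kw)_i$, and the mixing rate gives
$$\|W_c^kw\|^2\le\sigma^2\|w\|^2+(\mathbf 1^\top w)^2/n.$$
Summing over $c$, we find $M_p(\mathbf x^{k+1})^p\le\sigma^2M_p(\mathbf y^k)^p+M_{p/2}(\mathbf y^k)^p$. By (1),
$$M_p(\mathbf x^{k+1})\le(\sigma^{2/p}+\epsilon)\,\nu(p)\,M_p(\mathbf x^k)+C_\epsilon.$$
For small $\epsilon$ the coefficient is less than $1$. Thus $M_p(\mathbf x^k)\le C$, and $\|x_i^k\|\le Cn^{1/p}$.

**Lower bound.** Let $p<\infty$ satisfy $\sigma^{2/p}\nu(p)>1$, and apply Lemma 3. Form two disjoint teams. Each has $N_j$ agents of rank $j$ and shift $r$, for every $0\le j<J$ and every $r$. Choose $J$ maximal subject to using at most $\epsilon n$ agents, where $\epsilon$ is a small constant. Then $J=O(\log n)$ and $\tau^J\ge n^{1/p-o(1)}$.

The teams alternate as sender and receiver. Fix a fragment $c$. For $0\le l<J$, let $S_l$ be the set of senders whose rank $j$ and shift $r$ satisfy $\tau^{-j}b_{c+r}=\tau^{-l}$. Let $T_l$ be the set of receivers with $\tau^{-j}a_{c+r}=\tau^{-l}$. These sets are pairwise disjoint, $S_l$ is nonempty, and $|T_l|\le\sigma'^2|S_l|$ by (10).

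Let $B$ be the symmetric matrix with entries $1/|S_l|$ between $S_l$ and $T_l$, and zeros elsewhere. Then
$$\|B\|=\max_l\sqrt{|T_l|/|S_l|}\le\sigma'.$$
The vector $v=\mathbf 1-B\mathbf 1$ lies in $[0,1]^n$, vanishes on each $T_l$, and equals $1$ outside the teams. Set
$$W_c=B+\frac{vv^\top}{\mathbf 1^\top v}.$$
This matrix is symmetric and stochastic. Its last term differs from $\mathbf 1\mathbf 1^\top/n$ by $O(\sqrt\epsilon)$ in norm, so $W_c$ has rate $\sigma$ when $\epsilon$ is small. Every member of $T_l$ receives exactly the average over $S_l$.

Start at $\mathbf x^0=0$. If $h\le1$, choose the functions at each step according to (2), so that
$$\mathbf x^{k+1}=\mathbf W^k\big(\bar h\,\mathbf x^k+h\,\mathbf E(\mathbf x^k)\big).$$
If $h>1$, multiply the choice (2) at time $k$ by $(-1)^{k+1}$. Then $(-1)^k\mathbf x^k$ obeys the same recursion, and we argue with that sequence. In both cases, all entries are at least $h\varepsilon_0$ from time $1$ on.

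Say that a team has *amplitude $t$* if each member, of rank $j$ and shift $r$, satisfies $x_{i,c}\ge t\tau^{-j}a_{c+r}$ for all $c$. Both teams have amplitude $h\varepsilon_0$ at time $1$.

Suppose the senders have amplitude $t$, where $\tau t\le h\varepsilon_0\tau^J$. By (9), after the gradient step, entry $c$ is at least $\tau t\cdot\tau^{-l}$ on $S_l$. After mixing, the same bound holds on $T_l$. The remaining inequalities needed for the receivers to have amplitude $\tau t$ have right sides at most $\tau t\cdot\tau^{-J}\le h\varepsilon_0$, so they hold too.

By induction, one team has amplitude $h\varepsilon_0\tau^J$ at time $J+1$. Its agents of rank $0$ have norm at least $n^{1/p-o(1)}$. Letting $p\downarrow1/\hat\gamma$ proves the lower bound when $\hat\gamma>0$. When $\hat\gamma=0$, an initial state of norm $1$ suffices. ∎

## VI. Conclusion

Fragmentation preserves the mean-square stability of DGD, but it allows single agents to move polynomially far from every local minimizer. The exponents are determined by $\Phi(p)=0$ at equilibrium and by (8) along the step-then-average iteration. The equilibrium exponent also fixes the influence of one replacement on the network.

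These are worst-case results over all networks with a given spectral gap, and they do not describe typical behavior under random peer selection. Two further questions remain open: the size of the $n^{o(1)}$ factors, and the exact exponent of iteration (3) when the step is not small.

## Appendix

We prove Theorem 2. Giving all agents the same function shows that $R\ge1$.

Let $\mathbf H$ be block diagonal, with symmetric blocks $H_j$ whose spectra lie in $[\alpha,\beta]$, and put $G=(\mathbf H+\rho\mathbf L)^{-1}$. If $\max_j\|b_j\|\le\alpha$, then $G\mathbf b$ minimizes $F_\rho$ for the quadratics with Hessians $H_j$ and minimizers $H_j^{-1}b_j$. These belong to $\mathcal F$, so $\max_j\|(G\mathbf b)_j\|\le R$. Since $G$ is symmetric, duality gives
$$\sum_j\|(G\mathbf w)_j\|\le\frac R\alpha\sum_j\|w_j\|\quad\text{for all }\mathbf w.\tag{11}$$

**Upper bound.** By Lemma 1(i), $\nabla F^{\rm b}(\mathbf x^{\rm a})-\nabla F^{\rm b}(\mathbf x^{\rm b})=\mathbf H(\mathbf x^{\rm a}-\mathbf x^{\rm b})$ for some such $\mathbf H$. The two optimality conditions then give
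$$\mathbf x^{\rm a}-\mathbf x^{\rm b}=G\mathbf w,\qquad\mathbf w=\nabla F^{\rm b}(\mathbf x^{\rm a})-\nabla F^{\rm a}(\mathbf x^{\rm a}).$$
The vector $\mathbf w$ is supported on one agent and has norm at most $2\beta(R+1)\le4\beta R$. The bound follows from (11).

**Lower bound.** Take any functions in $\mathcal F$ and any agent $i$. Applying Lemma 1(i) between each $x_j^\rho$ and the minimizer of $f_j$, we can write $\mathbf x^\rho=\kappa G\mathbf b$ with $\max_j\|b_j\|\le\alpha$.

Replace $H_i$ by $\alpha I$ to obtain $G_{\rm a}$, and by $\beta I$ to obtain $G_{\rm b}$. Then $\mathbf x^{\rm a}=G_{\rm a}\mathbf b$ and $\mathbf x^{\rm b}=G_{\rm b}\mathbf b$ are the equilibria of two families in $\mathcal F$ that differ only at agent $i$.

We have $G\mathbf b-\mathbf x^{\rm b}=G(G_{\rm b}^{-1}-G^{-1})\mathbf x^{\rm b}$ and $\|G\|\le1/\alpha$. Hence $\|(G\mathbf b)_i\|\le\kappa\|x_i^{\rm b}\|$, that is, $\|x_i^{\rm b}\|\ge\|x_i^\rho\|/\kappa^2$.

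Finally, $\mathbf b^\top G_{\rm a}\mathbf b=\max_{\mathbf y}\big(2\mathbf b^\top\mathbf y-\mathbf y^\top G_{\rm a}^{-1}\mathbf y\big)$. Evaluating at $\mathbf y=\mathbf x^{\rm b}$ yields
$$\alpha\sum_j\|x_j^{\rm a}-x_j^{\rm b}\|\ge\mathbf b^\top(\mathbf x^{\rm a}-\mathbf x^{\rm b})\ge(\beta-\alpha)\|x_i^{\rm b}\|^2\ge\frac{\beta-\alpha}{\kappa^4}\|x_i^\rho\|^2.$$
Taking the supremum over the functions and over $i$ completes the proof. ∎
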